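# The Exact Power Limit of Factor-Adjusted Multiple Testing with Dense Alphas and a Randomly Oriented Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor-adjusted tests are usually judged against an oracle that observes the latent factors. We determine the best power of any procedure when a fixed proportion of the funds have alphas as large as their standard errors. The errors are Gaussian and independent over time, $N/T\to c\in(0,\infty)\setminus\{1\}$, and the rescaled alphas are i.i.d., bounded and independent of the errors. The error covariance has unknown, uniformly distributed eigenvectors, a limiting spectrum with compact support in $(0,\infty)$, and possibly $o(N)$ large eigenvalues.

Outside a countable set of signal scales, the problem reduces, fund by fund, to one with independent noise of an explicit precision $\gamma^*$. This gives the exact optimal power under control of the false discovery proportion. Unless the limiting spectrum is a point mass, $\gamma^*$ strictly exceeds the precision of the factor oracle. A polynomial-time adjustment also exceeds it, and approaches $\gamma^*$ whenever a scalar equation has a single root. As one step, we prove the replica formula for linear models with rotationally invariant designs, for bounded priors and bounded spectra, at every signal-to-noise ratio.

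**Key Words:** Factor Model; False Discovery Proportion; Fund Selection; Nonlinear Shrinkage; Optimal Power

## 1 Introduction

An investor choosing among $N$ funds must separate skill from luck using $T$ periods of returns. Barras et al. (2010) treated this as a false discovery problem. Lan and Du (2019) observed that dependence between funds can be used to gain power. Their factor-adjusted multiple testing (FAT) procedure subtracts a few principal components and imitates an oracle that sees the latent factors.

The theory of FAT requires the proportion of nonzero alphas to vanish, but its numerical work concerns another regime. In its main simulations, 10% of the alphas are nonzero, each is one to three idiosyncratic standard errors in size, the idiosyncratic errors are correlated, and $N/T$ is about nine. In its application, $N/T$ is between three and seven. It is natural to ask how many skilled funds the best possible adjustment would find under this scaling.

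There are two obstacles. First, the covariance that remains after the factors are removed cannot be estimated consistently, although the data contain useful information about it. Second, adjusting one fund by the returns of the others brings their alphas into its statistic. With dense alphas, this interference is as large as the noise.

We answer the question for covariance matrices with uniformly distributed eigenvectors, under conditions (C1)–(C4) below.

* The posterior means of any bounded function of the alphas behave as in a sequence of independent normal observations with precision $\gamma^*$ (Theorem 1). The number $\gamma^*$ minimizes an explicit function of one variable.
* The optimal trade-off between power and false discovery proportion (FDP) is that of the independent problem (Theorem 2). The upper bound is not restricted to linear, spectral or efficiently computable adjustments.
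* A data-driven iteration reaches the smallest root of the equation satisfied by $\gamma^*$ (Theorem 3). The root is unique when the alphas are weak enough or $N/T$ is large enough.

Section 2 gives the model and the procedure, Section 3 the results, and Section 4 their limitations. The proofs are in the Supplementary Material. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $K$ for constants that do not depend on $N$.

## 2 Methodology

### 2.1 Notation and assumptions

The excess return of fund $i$ in period $j$ is
$$Y_{ij}=\mu_i+\beta_i^\top X_j+\varepsilon_{ij},$$
with $p$ observed factors $X_j$, treated as fixed. Given $\Sigma$, the error vectors are i.i.d. $N(0,\Sigma)$ over time. Let $\mathcal Q$ project $\mathbb R^T$ off the observed factors, and assume that these factors and $\mathbf 1$ are linearly independent. Since the betas are unrestricted, a *procedure* means any possibly randomized function of $\mathbb Y\mathcal Q$, where $\mathbb Y=(Y_{ij})$.

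Put $\theta=(\mathbf 1^\top\mathcal Q\mathbf 1)^{1/2}\mu$ and $n=T-p-1$. A rotation in time turns $\mathbb Y\mathcal Q$ into
$$z=\theta+\xi\in\mathbb R^N,\qquad \mathbf R\in\mathbb R^{N\times n},\tag{2.1}$$
where $\xi$ and the columns of $\mathbf R$ are i.i.d. $N(0,\Sigma)$ given $\Sigma$. Let $S=\mathbf R\mathbf R^\top/n$ have eigenpairs $(\lambda_j,u_j)$. We assume the following.

**(C1)** $N/n\to c\in(0,\infty)\setminus\{1\}$.

**(C2)** $\Sigma=O\,\mathrm{diag}(\tau_1,\dots,\tau_N)O^\top$, with $O$ Haar distributed and unobserved. The $\tau_j$ are deterministic and lie in $[\tau_-,N^K]$ for some $\tau_->0$. Their empirical distribution converges to a compactly supported law $H$.

**(C3)** The $\theta_i$ are i.i.d. from a nondegenerate law $\pi$ on $[-L,L]$, with variance $\sigma^2$. They are independent of $\Sigma$ and of the errors.

Condition (C2) allows pervasive factors. For example, let $\Sigma=\Gamma\Gamma^\top+\Sigma_\eta$. Here $\Gamma$ holds standard normal loadings on $o(N)$ factors, and $\Sigma_\eta$ is independent of $\Gamma$, well conditioned and randomly oriented, with limiting spectrum $H$. Conditionally on its eigenvalues, $\Sigma$ satisfies (C2). The factor oracle of Lan and Du is left with noise variance $\int\tau\,dH$, so its precision is
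$$\gamma^{\mathrm o}=\Big(\int\tau\,dH(\tau)\Big)^{-1}.$$

The spectral distribution of $S$ converges to the Marčenko–Pastur law $F$ determined by $(c,H)$. Let $m(w)=\int(\lambda-w)^{-1}dF$ and $\underline m(w)=cm(w)-(1-c)/w$, with boundary values taken from the upper half-plane. The shrinkage function of Ledoit and Péché (2011) is
$$\delta(\lambda)=\frac1{\lambda|\underline m(\lambda)|^2}\quad(\lambda>0),\qquad \delta(0)=\frac1{(c-1)\underline m(0)}\quad(\text{if }c>1).\tag{2.2}$$
Fix constants $\tau_+$ and $\lambda_+$ strictly above the supports of $H$ and $F$. On the support of $F$, $\delta$ is continuous with values in $[\tau_-,\tau_+]$. Choose a positive continuous function $d$ on $[0,\infty)$ that equals $1/\delta$ on this support and $1/\lambda$ for $\lambda\ge\lambda_+$. Let $\nu$ be the law of $1/\delta(\lambda)$ under $F$.

The results are expressed through the scalar experiment
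$$y_\gamma=\vartheta+\gamma^{-1/2}G,\qquad \vartheta\sim\pi,\quad G\sim N(0,1).$$
Write $\hat\vartheta_\gamma(y)$ for its posterior mean, $v(\gamma)$ for the mean squared error of that estimator, and $I(\gamma)$ for the mutual information between $\vartheta$ and $y_\gamma$. Set
$$s(\gamma)=\frac{v(\gamma)}{1-\gamma v(\gamma)}.$$

### 2.2 An iterated adjustment

**Step 1: remove the strong factors.** Let $\Pi$ project onto the $u_j$ with $\lambda_j>\lambda_+$, and set $\tilde z=(\mathbf I-\Pi)z$.

**Step 2: estimate the remaining precision.** Set $\hat M=\hat d(S)$. The function $\hat d$ depends only on the sample eigenvalues, takes values in a fixed compact subset of $(0,\infty)$, and satisfies
$$N^{-1}\sum_j\{\hat d(\lambda_j)-d(\lambda_j)\}^2\to_p0.\tag{2.3}$$
One choice follows Bun et al. (2017). In (2.2), replace $\underline m(\lambda)$ by the empirical Stieltjes transform of $\mathbf R^\top\mathbf R/n$ at $\lambda+\mathrm ib$, taking its real part when $\lambda=0$. Truncate the result to $[\tau_-,\tau_+]$ and take the reciprocal. By continuity of $\underline m$, (2.3) holds if $b\to0$ slowly enough.

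**Step 3: estimate the law of the alphas.** Let $\hat\pi$ be a law on $[-L,L]$ whose convolution with $N(0,N^{-1}\mathrm{tr}\,\hat M^{-1})$ is closest, in Kolmogorov distance, to the empirical law of the $\tilde z_i$.

**Step 4: adjust repeatedly.** Let every entry of $r^{(0)}$ be the mean of $\hat\pi$, and let $s_0$ be its variance. For $k\ge1$, put $A_k=(s_{k-1}\mathbf I+\hat M^{-1})^{-1}$ and
$$y^{(k)}=r^{(k-1)}+\frac{N}{\mathrm{tr}A_k}A_k(\tilde z-r^{(k-1)}),\qquad \frac1{\hat\gamma_k}=\frac N{\mathrm{tr}A_k}-s_{k-1},$$
$$r^{(k)}=\frac{\hat\vartheta_{\hat\gamma_k}(y^{(k)})-\hat\gamma_kv(\hat\gamma_k)y^{(k)}}{1-\hat\gamma_kv(\hat\gamma_k)},\qquad s_k=s(\hat\gamma_k).$$
The scalar functions are computed under $\hat\pi$ and applied entrywise.

The adjusted statistics are the $y_i^{(k)}$, with $p$-values $2\Phi(-\hat\gamma_k^{1/2}|y_i^{(k)}|)$ for $\mu_i=0$. Step 4 is the orthogonal, or vector, approximate message passing algorithm of Ma and Ping (2017) and Rangan et al. (2019), run with a shrinkage estimate in place of a known precision matrix.

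### 2.3 Relation to existing work

*(1.) Multiple testing under dependence.* Fan et al. (2012), Wang et al. (2017), Fan et al. (2019), Lan and Du (2019) and Giglio et al. (2021) account for a low-rank part of the covariance and treat the remaining dependence as a nuisance. Ghosh and Chakrabarti (2026) prove Bayes optimality for sparse signals under one factor with known loadings. Hall and Jin (2010) exploit a known, structured covariance for sparse detection. Robinson and Latimer (2025) optimize a global test within the class of spectral shrinkers.

For independent observations, the optimal trade-off is due to Sun and Cai (2007) and Nie and Wu (2023). Here the signals are dense, the covariance cannot be learned, and the comparison is with all procedures.

*(2.) Linear models with random designs.* If $\Sigma$ were known, (2.1) would be a linear model with a rotationally invariant design. Its mutual information was predicted by the replica method (Takeda et al., 2006; Tulino et al., 2013), along with a reduction to scalar problems of the kind described by Guo and Verdú (2005).

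The proofs known to us cover Gaussian designs (Reeves and Pfister, 2019; Barbier et al., 2020), certain products with Gaussian matrices (Barbier et al., 2018), and general spectra under a high-temperature condition (Li et al., 2024). Proposition 2 removes that condition for bounded priors and bounded spectra. Ahn et al. (2022) study optimal false discovery control for Gaussian designs through a conjectured limit of the local false discovery rates.

## 3 Theoretical Framework

### 3.1 Reduction to an independent problem

The reduction has two stages. The first replaces the unknown covariance by a known one, and the second solves the resulting model.

*Stage I: the law of the noise given the residuals*

Given $\mathbf R$, the vector $\xi$ is a Gaussian mixture over a posterior for $\Sigma$ that in general does not concentrate. The mixture is nevertheless close to a single Gaussian law.

**Proposition 1.** *Under (C1) and (C2),*
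$$\mathbb E\,\mathrm{KL}\big\{\mathcal L(\xi\mid\mathbf R)\,\big\|\,N(0,d(S)^{-1})\big\}=o(N).$$

*Stage II: the information in a rotationally invariant model*

For a law $\nu$ on $[0,\infty)$, define
$$\Xi(\gamma)=I(\gamma)+\frac12\int\log\frac{1+s(\gamma)x}{1+s(\gamma)\gamma}\,d\nu(x).\tag{3.1}$$

**Proposition 2.** *Let $\theta$ have i.i.d. entries from a bounded nondegenerate law. Let $M=ODO^\top$, with $O$ Haar distributed and $D$ diagonal with entries in $[0,K]$ whose empirical law converges to some $\nu$. Let $W\sim N(0,\mathbf I)$, and let $\theta,O,W$ be independent. Then*
$$N^{-1}I(\theta;M^{1/2}\theta+W\mid M)\to\inf_{\gamma>0}\Xi(\gamma).$$

In the rest of this section, $\nu$ is the law defined in Section 2.1. The critical points of $\Xi$ solve
$$\frac1{s(\gamma)+1/\gamma}=\int\frac{dF(\lambda)}{s(\gamma)+\delta(\lambda)}.\tag{3.2}$$
Our last condition excludes the points at which the minimizer jumps.

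**(C4)** $\Xi$ has a unique minimizer $\gamma^*$.

**Proposition 3.** *Assume (C1)–(C3).*

*(i) $\Xi$ attains its minimum, and every minimizer solves (3.2).*

*(ii) Every root of (3.2) satisfies $\gamma^{\mathrm o}\le\gamma\le\int\delta^{-1}dF$. Both inequalities are strict unless $H$ is a point mass.*

*(iii) If the alphas are multiplied by $\sqrt t$, then (C4) holds for all but countably many $t>0$.*

*(iv) With the other parameters fixed, (3.2) has exactly one root if $t$ is small enough, or if $c$ is large enough.*

**Theorem 1.** *Assume (C1)–(C4), and let $\chi$ be a bounded Borel function. The empirical law of*
$$\mathbb E\{\chi(\theta_i)\mid z,\mathbf R\},\qquad i=1,\dots,N,$$
*converges weakly, in probability, to the law of $\mathbb E\{\chi(\vartheta)\mid y_{\gamma^*}\}$.*

### 3.2 FDP control and optimal power

Let the $i$th null hypothesis be $\theta_i\in\Theta_0$, where $\Theta_0$ is Borel and $\pi_1=1-\pi(\Theta_0)\in(0,1)$. The choice $\Theta_0=\{0\}$ gives the tests of Lan and Du. The choice $\Theta_0=(-\infty,0]$ gives the search for skilled funds.

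A procedure with $R$ rejections, of which $V$ are false, has $\mathrm{FDP}=V/(R\vee1)$ and power $(R-V)/(N\pi_1)$. With $\ell_\gamma=P(\vartheta\in\Theta_0\mid y_\gamma)$, the optimal power in the scalar experiment is
$$\mathcal P(\gamma,\alpha)=\pi_1^{-1}\sup\big\{\mathbb E[\phi(y_\gamma)(1-\ell_\gamma)]:\ 0\le\phi\le1,\ \mathbb E[\phi(y_\gamma)(\ell_\gamma-\alpha)]\le0\big\}.$$

**Theorem 2.** *Assume (C1)–(C4), and let $\alpha\in(0,1)$.*

*(i) Every sequence of procedures with $\mathbb EV\le\alpha\mathbb ER+o(N)$ has expected power at most $\mathcal P(\gamma^*,\alpha)+o(1)$. This includes every sequence with $\mathrm{FDP}\le\alpha+o_p(1)$. The procedures may use $\pi$ and the eigenvalues of $\Sigma$.*

*(ii) Order the funds by increasing $P(\theta_i\in\Theta_0\mid z,\mathbf R)$, and reject the longest initial segment on which these probabilities average at most $\alpha$. This rule has $\mathbb E(\mathrm{FDP})\le\alpha$ for every $N$ and $\mathrm{FDP}\le\alpha+o_p(1)$. Its power converges in probability to $\mathcal P(\gamma^*,\alpha)$.*

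The rule in (ii) is that of Sun and Cai (2007), applied to a posterior that uses $\pi$ and the eigenvalues and is hard to compute. The statistics of Section 2.2 use neither, and need only one eigendecomposition, a one-dimensional deconvolution and matrix-vector products.

**Theorem 3.** *Assume (C1)–(C3) and (2.3). There is a nondecreasing sequence $\gamma_k$, converging to the smallest root of (3.2), with the following properties.*

*(i) For each fixed $k\ge1$, $\hat\gamma_k\to_p\gamma_k$. The empirical law of $(\theta_i,y_i^{(k)})$ converges weakly, in probability, to the law of $(\vartheta,y_{\gamma_k})$.*

*(ii) Unless $H$ is a point mass, $\gamma_1>\gamma^{\mathrm o}$.*

*(iii) Apply the optimal scalar rejection region, which depends on $\pi$, to the $y_i^{(k)}$. Then $\mathrm{FDP}\le\alpha+o_p(1)$ and the power tends to $\mathcal P(\gamma_k,\alpha)$. If (3.2) has one root, this limit tends to $\mathcal P(\gamma^*,\alpha)$ as $k\to\infty$.*

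**Remark 1.** By (i), the $p$-values of the zero-alpha funds have an asymptotically uniform empirical law whenever $\pi(\{0\})>0$. This is the property on which the thresholding rule of Storey et al. (2004), used in FAT, relies.

**Remark 2.** Theorem 1 also gives the limit for a fund of funds. Take $\chi(x)=x$. Among equally weighted portfolios holding a fraction $q\in(0,1)$ of the funds, the largest expected rescaled alpha tends to $\mathbb E(\vartheta\mid y_{\gamma^*}>t_q)$, where $P(y_{\gamma^*}>t_q)=q$.

## 4 Concluding Remark

In this model, the value of dependence for fund selection is summarized by $\gamma^*$. The cost of not knowing the covariance enters through $\delta$, and the interference between alphas enters through $s$. Removing the latent factors achieves the optimal precision only if the remaining spectrum is flat.

The probabilities above average over the alphas and the orientation of $\Sigma$. The model excludes alphas aligned with the loadings, and covariances with special structure, such as banded ones or those with unequal idiosyncratic variances. When $\gamma^*$ is not the smallest root of (3.2), we do not know whether it can be attained in polynomial time. The results are asymptotic, and no numerical study is reported.

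## Supplementary Material

We use the Efron–Stein inequality, the Gaussian Poincaré, logarithmic Sobolev and transport inequalities (Boucheron et al., 2013), and the Poincaré inequality on $SO(N)$ with constant $K/N$ (Meckes, 2019).

We also use the following identities (Payaró and Palomar, 2009; Reeves et al., 2018). For a bounded random vector $x$ and a positive definite $M$, let $\mathcal I(M)=I(x;M^{1/2}x+W)$, and let $C$ be the posterior covariance. For symmetric $A$,
$$D\mathcal I[A]=\tfrac12\mathbb E\,\mathrm{tr}(AC),\qquad D^2\mathcal I[A,A]=-\tfrac12\mathbb E\,\mathrm{tr}(ACAC).\tag{A.1}$$

### A. Scalar facts and proof of Proposition 3

For later use, we allow *side information*. This is a finitely valued variable $U$ such that $P(U=u\mid\vartheta)/P(U=u)$ is bounded away from zero and infinity. The functions $I,v,s,\Xi$ are then defined conditionally on $U$.

By (A.1), $I'=v/2$ and $v'=-\mathbb EC^2$. The posterior variance is positive and tends to zero as $y\to\infty$, so it is not constant. Hence $v'+v^2<0$ for $\gamma>0$. It follows that
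$$s'=\frac{v'+v^2}{(1-\gamma v)^2}<0$$
and that $e^{2I}$ is concave, which is the inequality of Costa (1985). Comparison with the best linear estimator gives $0<s\le\sigma^2$.

The tangent to $e^{2I}$ at $\gamma$, evaluated at $h$, is $e^{2I(\gamma)}(1+sh)/(1+s\gamma)$. Therefore
$$\inf\Xi=I(h)\quad\text{when $\nu$ is the point mass at $h$}.\tag{A.2}$$
Since $v=s/(1+s\gamma)$, differentiation gives
$$\Xi'=\tfrac12s'\Delta,\qquad \Delta=\int\frac{x}{1+sx}\,d\nu(x)-\frac\gamma{1+s\gamma}.\tag{A.3}$$
Note that $\Delta/2$ is the partial derivative of (3.1) with respect to $s$.

*(i)* Suppose $\nu$ has compact support in $(0,\infty)$. Then $\Delta>0$ below the support and $\Delta<0$ above it. So minimizers exist, lie in the convex hull of the support, and satisfy $\Delta=0$. This is (3.2).

*(ii)* The limits quoted in Part B, applied to $N^{-1}\mathrm{tr}\,\Sigma$, $N^{-1}\mathrm{tr}\,S$ and $N^{-1}\mathrm{tr}(\Sigma S)$ for a bounded $\Sigma$, give
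$$\int\delta\,dF=\int\lambda\,dF=\int\tau\,dH,\qquad\int\lambda\delta\,dF=\int\tau^2dH.$$
Thus $\delta$ is constant only if $H$ is a point mass. The two bounds follow from (3.2) by Jensen's inequality, applied to $\delta\mapsto(s+\delta)^{-1}$ and to $x\mapsto x/(1+sx)$.

*(iii)* After rescaling $\gamma$, multiplying the alphas by $\sqrt t$ replaces $x$ by $tx$ in (3.1). The minimum is concave in $t$, hence differentiable outside a countable set. Where it is differentiable, all minimizers give the same value of $\int sx(1+stx)^{-1}d\nu$. They therefore have the same $s$, and so the same $\gamma$.

*(iv)* Define $\Psi(s)$ by $\{s+1/\Psi(s)\}^{-1}=\int(s+\delta)^{-1}dF$. Equation (3.2) reads $\gamma=\Psi(s(\gamma))$, and $\Psi$ takes values in $[1/\tau_+,1/\tau_-]$. With $b=(s+\delta)^{-1}$,
$$0\le(1/\Psi)'=\frac{\mathrm{var}_F(b)}{(\mathbb E_Fb)^2}\le\frac{\tau_+^2}{\tau_-^4}\,\mathrm{var}_F(\delta).\tag{A.4}$$
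On bounded intervals, $s'=O(t^2)$ as $t\to0$. Also $\mathrm{var}_F(\delta)=O(1/c)$ as $c\to\infty$, because $F$ has an atom of mass $1-1/c$. In either case $\Psi\circ s$ becomes a contraction. ∎

### B. Proof of Proposition 1

Suppose first that the eigenvalues of $\Sigma$ are bounded. Consider the measures placing masses $1/N$, $u_j^\top\Sigma u_j/N$ and $u_j^\top\Sigma^{-1}u_j/N$ at $\lambda_j$. By Ledoit and Péché (2011, Theorems 1.1, 1.4 and 1.5 of the arXiv version), they converge weakly, almost surely, to $F$, $\delta\,dF$ and $\psi\,dF$, where
$$\psi(\lambda)=\{1-c-2c\lambda\,\mathrm{Re}\,m(\lambda)\}/\lambda\qquad(\lambda>0).$$
Moreover, $m$ for $c<1$, and $\underline m$ for $c>1$, extend continuously to the closed upper half-plane (Silverstein and Choi, 1995).

**Step 1: large eigenvalues.** Write $S=\Sigma^{1/2}Z\Sigma^{1/2}$, with $Z$ a normalized white Wishart matrix. Truncating the eigenvalues of $\Sigma$ at $\tau_+$ changes $\Sigma^{-1}$ and $S$ by matrices of rank $o(N)$. For $t>0$, it therefore changes the normalized traces of $(S+t)^{-1}$ and $\Sigma^{-1}(S+t)^{-1}$ by $o(1)$.

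Next, $\mathrm{tr}\,\Sigma(S+t)^{-1}=\mathrm{tr}(Z+t\Sigma^{-1})^{-1}$. Let $\mathcal V$ be the span of the truncated eigenvectors. Outside an event of exponentially small probability, $\|Z\|\le K$ and $|Z^{1/2}x|\ge|x|/2$ on $\mathcal V$. For $x=x_1+x_2\in\mathcal V\oplus\mathcal V^\perp$, this gives
$$x^\top(Z+t\Sigma^{-1})x\ge(|x_1|/2-K|x_2|)_+^2+t|x_2|^2/\tau_+\ge c_t|x|^2$$
with $c_t>0$. So the rank argument applies to this trace too. The exceptional event is negligible in expectation because $\|\Sigma\|\le N^K$.

The functions $(1+\lambda)/(t+\lambda)$ span a dense subspace of $C[0,\infty]$. Hence, under (C2), the three limits hold in $L^1$ against test functions $\varphi\in C[0,\infty]$. For the second measure we require $(1+\lambda)\varphi\in C[0,\infty]$.

Finally, $\lambda_ju_j^\top\Sigma^{-1}u_j\le\|Z\|$, and only $o_p(N)$ eigenvalues exceed $\lambda_+$. Consequently
$$\mathbb E\sum_{\lambda_j>\lambda_+}\big(\lambda_ju_j^\top\Sigma^{-1}u_j+u_j^\top\Sigma u_j/\lambda_j\big)=o(N).\tag{B.1}$$

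**Step 2: the score.** Let $\bar S=(\mathbf R\mathbf R^\top+\xi\xi^\top)/(n+1)$, with eigenvalues $\bar\lambda_j$. Step 1 applies to $\bar S$ as well. We have
$$-\nabla_\xi\log p(\xi\mid\mathbf R)=\Omega\xi,\qquad\Omega=\mathbb E(\Sigma^{-1}\mid\xi,\mathbf R).$$
The matrix $-\Omega/2$ is the gradient, at $(n+1)\bar S$, of
$$A\mapsto\log\mathbb E\exp\{-\mathrm{tr}(\Sigma^{-1}A)/2\}.$$
This function is convex and orthogonally invariant. So $\Omega$ has the eigenvectors of $\bar S$, and its eigenvalues $\omega_j\in[0,1/\tau_-]$ are nonincreasing in $\bar\lambda_j$.

Taking conditional expectations in the third limit gives $N^{-1}\sum\omega_j\varphi(\bar\lambda_j)\to\int\psi\varphi\,dF$. Partition $(0,\lambda_+]$ into intervals of small $F$-mass. On each interval, the average of the $\omega_j$ converges to the $F$-average of $\psi$. By monotonicity, their oscillations over the intervals sum to at most $1/\tau_-$. Refining the partition, and using (B.1) above $\lambda_+$, we obtain
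$$N^{-1}\mathbb E|\Omega\xi|^2=N^{-1}\mathbb E\sum_j\bar\lambda_j\omega_j^2\to\int\lambda\psi^2dF.\tag{B.2}$$
The equality uses exchangeability of the $n+1$ columns.

**Step 3: an identity.** We claim that $\int\lambda\psi^2dF=\int\delta^{-1}dF$.

Write $a+\mathrm ib$ for $m$ when $c<1$, and for $\underline m$ when $c>1$. The functions $(a+\mathrm ib)^2$ and $\lambda(a+\mathrm ib)^3$ extend analytically to the upper half-plane and are $O(|\lambda|^{-2})$. Their integrals over $\mathbb R$ vanish, so
$$\int ab\,d\lambda=\int\lambda(3a^2-b^2)b\,d\lambda=0.$$
For $c<1$ we have $dF=b\,d\lambda/\pi$, with $\pi$ here the usual constant, and
$$\lambda\psi^2-\delta^{-1}=-2c(1-c)a+c^2\lambda(3a^2-b^2).$$
This integrates to zero. For $c>1$ and $\lambda>0$ we have $dF=b\,d\lambda/(\pi c)$ and
$$\lambda\psi^2-\delta^{-1}=(c-1)^2/\lambda-4(c-1)a+\lambda(3a^2-b^2).$$
This integrates to $(c-1)^2\underline m(0)/c$, which equals the contribution $(1-1/c)/\delta(0)$ of the atom. The claim follows.

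**Step 4: conclusion.** Put $M=d(S)$. Then $\mathbb E(\xi^\top\Omega M\xi)=\mathbb E(\xi^\top\Sigma^{-1}M\xi)=\mathbb E\,\mathrm{tr}M$. Steps 1–3 give
$$\mathbb E|\Omega\xi-M\xi|^2=\mathbb E|\Omega\xi|^2-2\mathbb E\,\mathrm{tr}M+\mathbb E\,\mathrm{tr}(M^2\Sigma)=o(N).$$
By the logarithmic Sobolev inequality, the expected divergence is at most $\frac12\mathbb E|M^{-1/2}(\Omega\xi-M\xi)|^2$. The directions with $\lambda_j\le\lambda_+$ contribute $o(N)$, since $M^{-1}$ is bounded on them. For the others, Jensen's inequality gives
$$\mathbb E\{(u_j^\top\Omega\xi)^2\mid\mathbf R\}\le\mathbb E(u_j^\top\Sigma^{-1}u_j\mid\mathbf R),$$
so their contribution is bounded by (B.1). ∎

### C. Proof of Proposition 2

We prove the result with i.i.d. pairs $(\theta_i,U_i)$, where the $U_i$ are observed side information. The approach is related to the Hamilton–Jacobi method of Chen et al. (2022), and Step 2 is a form of the convexity argument in Barbier and Macris (2019). The differential equation comes from the rotation identity (C.3).

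Fix positive weights $q_1,\dots,q_B$ summing to one. For $e\in(0,\infty)^B$, put $\Phi_s(e)=\frac12\sum_bq_b\log(1+se_b)$.

**Lemma 1.** *Let $f$ and $g$ be concave on $(0,\infty)^B$ and equal on the diagonal. Suppose that, at almost every $e$, the gradient of each equals $\nabla\Phi_s(e)$ for some $s\in[0,\sigma^2]$, which may depend on $e$ and on the function. Then $f=g$.*

*Proof.* Define the vector field
$$X_s(e)_b=\sum_aq_a\frac{1+se_b}{1+se_a}(e_a-e_b).$$
Symmetrizing in $a$ and $b$ shows that, for all $s,t\ge0$,
$$X_s\cdot(\nabla\Phi_t-\nabla\Phi_s)=\frac{(t-s)^2}4\sum_{a,b}\frac{q_aq_b(e_a-e_b)^2}{(1+se_a)(1+se_b)(1+te_a)(1+te_b)}\ge0.$$
Every supergradient of $g$ is a convex combination of limits of gradients. Hence $g-\Phi_s$ is nondecreasing along the flow of $X_s$.

At any $e$, a limit of gradients gives a supergradient of $f$ of the form $\nabla\Phi_s(e)$. Follow $X_s$, for this $s$, for a time $h$, arriving at $e'$. Then
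$$f(e')-f(e)\le\Phi_s(e')-\Phi_s(e)+Kh^2\le g(e')-g(e)+Kh^2.$$
Along every such flow, the largest coordinate does not increase and the smallest does not decrease. Their difference decays exponentially, at rate at least $(1+\sigma^2\max_be_b)^{-1}$.

Repeat the step for a total time $t_0$, choosing $s$ afresh each time. The accumulated error is at most $Kt_0h$. Let $h\to0$ and then $t_0\to\infty$. The endpoint approaches the diagonal, so $(f-g)(e)\ge0$. Exchanging $f$ and $g$ completes the proof. ∎

**Step 1: concentration.** Define
$$\mathcal F_U=\frac1N\log\int\exp\Big\{-\tfrac12(\theta-x)^\top M(\theta-x)-W^\top M^{1/2}(\theta-x)\Big\}\prod_i\pi(dx_i\mid U_i).$$
Then $-\mathbb E\mathcal F_U$ is the conditional mutual information divided by $N$.

With $\kappa=K(1+|W|/\sqrt N)$, the gradients of $\mathcal F_U$ in $W$, $\theta$ and $O$ have Euclidean norms at most $K/\sqrt N$, $\kappa/\sqrt N$ and $\kappa$. Also $\partial^2_{\theta_i}\mathcal F_U\ge-K/N$, and changing $U_i$ changes $\mathcal F_U$ by at most $K/N$. Resampling $(\theta_i,U_i)$ therefore lowers $\mathcal F_U$ by at most $K|\partial_{\theta_i}\mathcal F_U|+K/N$. The one-sided Efron–Stein inequality and the two Poincaré inequalities give
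$$\mathrm{var}(\mathcal F_U)\le K/N.\tag{C.1}$$

**Step 2: posterior variances.** Suppose that $D$ equals $e_b>0$ on a block of size $N_b$, with $N_b/N\to q_b$. Put $f_N(e)=-\mathbb E\mathcal F_U$. Let $C$ be the posterior covariance of $O^\top\theta$, and let $\bar C_b$ be the average of its diagonal over block $b$. Linear estimation gives
$$\mathbb EC_{jj}\le\sigma^2/(1+\sigma^2D_{jj}).\tag{C.2}$$
By (A.1), the $f_N$ are concave and uniformly Lipschitz. Let $f$ be a locally uniform limit along a subsequence. On the diagonal, $f(h,\dots,h)=I(h)$.

Fix a point where $f$ is differentiable, and put $w_b=2\partial_bf/q_b$. We show that $\bar C_b\to w_b$ in $L^1$.

As a function of $a_b=\sqrt{e_b}$, $\mathcal F_U+2L^2a_b^2$ is convex. By (C.1) it converges pointwise in probability. Its derivative therefore converges in probability, and in $L^1$ because it is bounded by $\kappa$.

Let $P_b$ be the eigenprojection of block $b$, let $y=M^{1/2}\theta+W$, and let $\langle\cdot\rangle$ denote the posterior average over $x$. Then
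$$-N\partial_{a_b}\mathcal F_U=\big\langle(y-a_bx)^\top P_b(\theta-x)\big\rangle.$$
Taking the expectation given $(y,O,U)$ replaces $\theta$ by $\langle x\rangle$, which gives $a_bN_b\bar C_b$. The convergence of $\bar C_b$ follows.

**Step 3: the rotation identity.** The information, averaged over $O$, is unchanged when $D$ is conjugated by a rotation in the $(j,k)$ plane. Differentiate twice in the angle and use (A.1). The result is
$$\mathbb EC_{kk}-\mathbb EC_{jj}=(D_{jj}-D_{kk})\,\mathbb E(C_{jj}C_{kk}+C_{jk}^2).\tag{C.3}$$
When $D_{jj}=D_{kk}$, this holds by symmetry. By (A.1) again,
$$\frac{d^2}{dh^2}f_N(e+h\mathbf 1)=-\frac1{2N}\mathbb E\,\mathrm{tr}(C^2).$$
The first derivative lies in $[0,\sigma^2/2]$. Hence $N^{-2}\mathbb E\,\mathrm{tr}(C^2)\to0$ locally in $L^1(de)$, and almost everywhere along a further subsequence.

Average (C.3) over $j$ in block $a$ and $k$ in block $b$. The $\bar C_b$ are bounded, so for almost every $e$,
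$$w_b-w_a=(e_a-e_b)w_aw_b.$$
Either all $w_b$ vanish, or $1/w_b-e_b$ does not depend on $b$. In view of (C.2), in both cases $w_b=s/(1+se_b)$ for some $s\in[0,\sigma^2]$. Thus $\nabla f=\nabla\Phi_s$.

**Step 4: identification.** Let $g(e)=\inf\Xi$, for the law with mass $q_b$ at $e_b$. It is an infimum of functions $\Phi_s+\text{constant}$ with $s\in[0,\sigma^2]$. So it is concave and satisfies the gradient condition of Lemma 1. By (A.2) it agrees with $f$ on the diagonal. Hence $f=g$, whatever the subsequence.

Both $-\mathbb E\mathcal F_U$ and $\inf\Xi$ are $(\sigma^2/2)$-Lipschitz in the spectral law for the Wasserstein-1 distance. Approximation by positive block-constant spectra gives the general case. ∎

Together with (C.1), this shows that
$$\mathcal F_U\to-\inf\Xi\quad\text{in }L^2.\tag{C.4}$$
By conditioning, (C.4) also holds for a bounded random $D$, independent of everything else, whose empirical law converges in probability.

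### D. Proof of Theorem 1

We recover the law of the posterior means by revealing a few noisy bits and differentiating the entropy. Perturbations of this kind go back to Montanari (2008). The argument here must also tolerate a divergence of order $o(N)$.

Consider a *reference law* $Q$ of the following form.

* The $\theta_i$ are i.i.d. from $\pi$ and independent of $\mathbf R$.
* $M=M(\mathbf R)$ is positive definite, bounded and orthogonally invariant in law. Its spectral law converges in probability to some $\nu$ with compact support in $(0,\infty)$.
* Given $(\theta,\mathbf R)$, $y\sim N(\theta,M^{-1})$. Independently, there are independent bits $B_{il}$, $l\le l_0$, with success probabilities $1/3+a_l\chi(\theta_i)$.

Call a sequence of laws $P$ of the same variables *close to $Q$* if two conditions hold. First, its $(\theta,\mathbf R)$-marginal has a uniformly bounded density with respect to that of $Q$. Second, $\mathrm{KL}(P\|Q)=o(N)$ for $(\theta,\mathbf R,y)$ together with any selection of at most one bit per fund, uniformly in the selection.

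Draw independent labels $J_i\in\{0,\dots,l_0\}$, with probability $\epsilon_l$ for label $l\ge1$. Put $U_i=(J_i,B_{iJ_i})$, where label $0$ reveals no bit. Define
$$\ell_i^\epsilon=\mathbb E_P\{\chi(\theta_i)\mid y,\mathbf R,U_{-i}\},\qquad\ell_\gamma=\mathbb E\{\chi(\vartheta)\mid y_\gamma\}.$$

**Lemma 2.** *Let $\varphi$ be continuous, $\eta>0$, and $a_0>0$ with $a_0\sup|\chi|\le1/6$. There exist $a_1,\dots,a_{l_0}\in(0,a_0)$, positive $\epsilon_l$ with sum below $\eta$, and $\gamma$ within $\eta$ of a minimizer of $\Xi$, such that every $P$ close to $Q$ satisfies*
$$\limsup_N\Big|N^{-1}\sum_i\mathbb E_P\varphi(\ell_i^\epsilon)-\mathbb E\varphi(\ell_\gamma)\Big|\le\eta.$$

*Proof.* Let $\mathsf h$ be the binary entropy. None of its Taylor coefficients at $1/3$ vanishes. So, on the range of the posterior means, the closed span of the functions $x\mapsto\mathsf h(1/3+ax)$, $0<a<a_0$, contains all polynomials. Choose $a_1,\dots,a_{l_0}$ so that a linear combination is within $\eta/2$ of $\varphi$. It suffices to find $\epsilon$ and $\gamma$ such that, for each $l$,
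$$N^{-1}\sum_i\mathbb E_P\mathsf h(1/3+a_l\ell_i^\epsilon)\to\mathbb E\mathsf h(1/3+a_l\ell_\gamma).\tag{D.1}$$

*The limit of the entropy.* Write $\mathsf H$ for entropy and $B_J$ for the revealed bits. Set
$$\mathcal H_N(\epsilon)=N^{-1}\mathsf H_P(B_J\mid J,y,\mathbf R),\qquad\Lambda=-\log Q(B_J\mid J,y,\mathbf R).$$
By Bayes' rule,
$$\Lambda=-\sum_{i:J_i\ne0}\log Q(B_{iJ_i}\mid J_i)-N\mathcal F_U+N\mathcal F_0,$$
where $\mathcal F_0$ uses no side information. By (C.4), $\Lambda/N$ converges in $L^2(Q)$ to
$$\mathcal H(\epsilon)=\sum_l\epsilon_l\mathsf H(B_l)+\min\Xi_\epsilon-\min\Xi.$$
Here $B_l$ is a bit in the scalar experiment, and $\Xi_\epsilon$ is (3.1) with side information $U$.

Given $(\theta,\mathbf R,J)$, $\Lambda$ is $K\sqrt N$-Lipschitz in $M^{1/2}(y-\theta)$ and has bounded differences in the bits. It is thus conditionally sub-Gaussian under $Q$, with variance proxy $KN$. The variational formula for relative entropy gives
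$$\big|\mathbb E_P\Lambda-\mathbb E_P\mathbb E_Q(\Lambda\mid\theta,\mathbf R,J)\big|\le K\sqrt{N\cdot o(N)}=o(N).$$
The bounded marginal density now yields $\mathbb E_P\Lambda/N\to\mathcal H(\epsilon)$. The difference $\mathbb E_P\Lambda-N\mathcal H_N$ is a conditional divergence, hence $o(N)$. So $\mathcal H_N\to\mathcal H$ pointwise.

*Its derivatives.* Differentiating the law of the labels gives
$$\partial_l\mathcal H_N=N^{-1}\sum_i\mathsf H_P(B_{il}\mid y,\mathbf R,U_{-i}).$$
This is nonincreasing in $\epsilon_l$, because conditioning reduces entropy. Thus $\partial_l\mathcal H_N\to\partial_l\mathcal H$ at interior points where the Lipschitz function $\mathcal H$ is differentiable.

Choose such a point $\epsilon$ near zero, and a minimizer $\gamma$ of $\Xi_\epsilon$. By compactness and continuity, $\gamma$ is near a minimizer of $\Xi$. The derivative of $\min\Xi_\epsilon$ is the partial derivative of $\Xi_\epsilon(\gamma)$ in $\epsilon$. The dependence through $s$ contributes nothing, since $\Delta=0$ in (A.3). Moreover,
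$$I(\vartheta;y_\gamma\mid U)=I(\gamma)-\sum_l\epsilon_lI(B_l;y_\gamma).$$
Hence $\partial_l\mathcal H=\mathsf H(B_l\mid y_\gamma)$, which is the right side of (D.1).

*From bits to alphas.* Let $\mathcal K_N(\epsilon)$ be $N^{-1}$ times the expected divergence between the $P$- and $Q$-laws of $B_J$ given $(\theta,y,\mathbf R,J)$. It tends to zero uniformly. It is convex in each $\epsilon_l$, being a linear function minus a conditional entropy. Therefore
$$\partial_l\mathcal K_N=N^{-1}\sum_i\mathbb E_P\,\mathrm{KL}\big\{P(B_{il}\mid\theta,y,\mathbf R,U_{-i})\,\big\|\,Q(B_{il}\mid\theta_i)\big\}\to0.$$
By Pinsker's inequality, $P(B_{il}=1\mid y,\mathbf R,U_{-i})-1/3-a_l\ell_i^\epsilon$ tends to zero in $L^1$, on average over $i$. This proves (D.1). ∎

Now let $\ell_i=\mathbb E\{\chi(\theta_i)\mid z,\mathbf R\}$, and let $\varphi$ be convex and Lipschitz. Put $Z_N=N^{-1}\sum\varphi(\ell_i)$ and $Z^*=\mathbb E\varphi(\ell_{\gamma^*})$. Note that the law of $\ell_\gamma$ is continuous in $\gamma$.

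**Upper bound.** Take $y=z$ and $M=d(S)$, and generate the bits from the true $\theta$. By Proposition 1, the resulting law $P$ is close to $Q$. So is $P(\cdot\mid A_N)$, for any events $A_N$ determined by the data with probabilities bounded away from zero, because
$$\mathrm{KL}\{P(\cdot\mid A_N)\|Q\}\le\{\mathrm{KL}(P\|Q)+\log2\}/P(A_N).$$
This conditioning leaves $\ell_i$ unchanged, and $\ell_i^\epsilon$ conditions on more than $\ell_i$ does. Jensen's inequality, Lemma 2 and (C4) give $\limsup\mathbb E(Z_N\mid A_N)\le Z^*$. Taking $A_N=\{Z_N>Z^*+\eta\}$, along any subsequence, shows that
$$Z_N\le Z^*+o_p(1).\tag{D.2}$$

**Lower bound.** Here the bits must be produced from the data. With fresh noise $W'\sim N(0,\mathbf I)$, put
$$z^\circ=(\mathbf I-\Pi)z+\Pi W',\qquad M^\circ=(\mathbf I-\Pi)d(S)+\Pi.$$
By invariance, $\mathbb E|\Pi\theta|^2=o(N)$. Proposition 1 then shows that the law of $z^\circ$ given $(\theta,\mathbf R)$ has expected divergence $o(N)$ from $N(\theta,(M^\circ)^{-1})$.

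The eigenvalues of $M^\circ$ have a deterministic positive lower bound. For $h>0$ below that bound, we use Gaussian data splitting (see Rasines and Young, 2023). Draw $\zeta\sim N(0,h^{-1}\mathbf I-(M^\circ)^{-1})$ and set
$$y'=z^\circ+\zeta,\qquad y=(M^\circ-h\mathbf I)^{-1}(M^\circ z^\circ-hy').$$
If $z^\circ$ were exactly Gaussian, $y$ and $y'$ would be independent given $(\theta,\mathbf R)$, with mean $\theta$ and precisions $M^\circ-h\mathbf I$ and $h\mathbf I$.

The functions $\chi'(x)=\mathbb Eg(x+h^{-1/2}G)$, with $g$ bounded, are dense in $L^1(\pi)$. Indeed, if a bounded $k$ annihilates them all, the Gaussian convolution of $k\,d\pi$ vanishes, so $k=0$ almost everywhere. Choose such a $\chi'$ within $\eta$ of $\chi$, and take $a_0\sup|g|\le1/6$. Generate $B_{il}$ with success probability $1/3+a_lg(y_i')$.

By data processing, this law is close to the reference law with function $\chi'$ and precision $M^\circ-h\mathbf I$. Its observations are randomized functions of $(z,\mathbf R)$. Jensen's inequality and Lemma 2 give
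$$\liminf\mathbb EZ_N\ge\mathbb E\varphi(\ell_\gamma)-K\eta.$$
Here $K$ depends only on $\varphi$, and $\gamma$ is within $\eta$ of a minimizer of (3.1) with $\nu$ shifted by $-h$. As $\eta$ and $h$ tend to zero, (C4) forces $\gamma\to\gamma^*$.

Thus $\liminf\mathbb EZ_N\ge Z^*$. Since $Z_N$ is bounded, (D.2) gives $Z_N\to_pZ^*$. The functions $\varphi(x)=(x-t)_+$ determine weak convergence on a bounded interval. ∎

### E. Proof of Theorem 2

Take $\chi=1_{\Theta_0}$.

*(i)* Conditioning on the data shows that, for every $t\ge0$,
$$N^{-1}\mathbb E(R-V)\le N^{-1}\sum_i\mathbb E\{1-\ell_i-t(\ell_i-\alpha)\}_++o(1).$$
By Theorem 1, the right side tends to $\mathbb E\{1-\ell_{\gamma^*}-t(\ell_{\gamma^*}-\alpha)\}_+$. Its infimum over $t$ is $\pi_1\mathcal P(\gamma^*,\alpha)$, by the minimax theorem on the weak-* compact set of tests.

*(ii)* By construction, $\mathbb E(V\mid z,\mathbf R)\le\alpha R$. This gives $\mathbb E(\mathrm{FDP})\le\alpha$.

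The variable $\ell_{\gamma^*}$ is a nonconstant analytic function of $y_{\gamma^*}$, so it has no atoms. With $q$ its quantile function, $x\mapsto\int_0^x(q-\alpha)$ is therefore strictly convex. Let $x^*$ be the largest $x\in[0,1]$ at which it is nonpositive. Theorem 1 and the Neyman–Pearson lemma give
$$R/N\to_px^*,\qquad N^{-1}\sum_{i\text{ rejected}}(1-\ell_i)\to_p\int_0^{x^*}(1-q)=\pi_1\mathcal P(\gamma^*,\alpha).$$
The same formula shows that $\mathcal P$ is continuous in $\gamma$.

It remains to replace posterior counts by realized counts. Use the bits of the upper bound in Part D, with $\varphi(x)=x^2$. Lemma 2 and Theorem 1 make the limit superior of
$$N^{-1}\sum_i\mathbb E(\ell_i^\epsilon-\ell_i)^2=N^{-1}\sum_i\{\mathbb E(\ell_i^\epsilon)^2-\mathbb E\ell_i^2\}$$
arbitrarily small. Given $\theta$ and the data, the sum
$$\sum_{i\text{ rejected}}1\{J_i=1\}(B_{i1}-1/3)/(a_1\epsilon_1)$$
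has mean $V$ and variance $O(N)$. Hence $V=\mathbb E(V\mid z,\mathbf R,U)+o_p(N)$. Also $\mathbb E\{\chi(\theta_i)\mid z,\mathbf R,U\}=\ell_i^\epsilon$ unless $J_i\ne0$, an event of probability below $\eta$. Letting $\eta\to0$ gives
$$V=\sum_{i\text{ rejected}}\ell_i+o_p(N).$$
This proves the power limit, and the FDP bound when $x^*>0$.

The case $x^*=0$ needs a qualification to the statement. There $\mathcal P(\gamma^*,\alpha)=0$, and the $o_p(N)$ error does not control a ratio with $o_p(N)$ rejections. In this case the claim $\mathrm{FDP}\le\alpha+o_p(1)$ is proved only for the rule that rejects nothing, which is then optimal. The other claims in (ii) hold as stated. ∎

### F. Proof of Theorem 3

We use the state evolution theorem for vector approximate message passing (Rangan et al., 2019; see also Takeuchi, 2020), in the following form. Let $z'=\theta+M^{-1/2}W$, where $\theta$ is i.i.d. from the bounded law $\pi$ and $W$ is independent standard normal. Let $M$ be independent of both, with Haar eigenvectors and eigenvalues in a compact subset of $(0,\infty)$ whose empirical law tends to $\nu$. Run Step 4 with $(z',M,\pi)$. Then, for fixed $k$, the empirical law of $(\theta_i,y_i^{(k)})$ converges, with second moments, to that of $(\vartheta,y_{\gamma_k})$, where
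$$\gamma_0=0,\qquad\gamma_k=\Psi(s(\gamma_{k-1})).$$

*(i)* By Proposition 1 and the Gaussian transport inequality, there is a standard normal $W$, independent of $(\theta,\mathbf R)$, with $\mathbb E|d(S)^{1/2}\xi-W|^2=o(N)$. Put $z'=\theta+\hat M^{-1/2}W$. Then
$$\tilde z-z'=-\Pi\theta+(\mathbf I-\Pi)\{\xi-d(S)^{-1/2}W\}+\{(\mathbf I-\Pi)d(S)^{-1/2}-\hat M^{-1/2}\}W.$$
Each term has norm $o_p(\sqrt N)$, the last by (2.3).

The vector $\hat M^{-1/2}W$ is spherically symmetric and independent of $\theta$, with squared norm $\mathrm{tr}\,\hat M^{-1}+o_p(N)$. So the empirical law of the $\tilde z_i$ tends to $\pi*N(0,\int\delta\,dF)$. Compactness and injectivity of Gaussian convolution give $\hat\pi\Rightarrow\pi$ in probability.

State evolution applies to $(z',\hat M,\pi)$, conditionally on the sample eigenvalues. The posterior mean functions are bounded by $L$ and are $\gamma L^2$-Lipschitz. They converge locally uniformly when the prior and the precision converge, and $v$ and $s$ converge as well. The matrices in Step 4 have bounded norms. By induction, the iterates from $(\tilde z,\hat M,\hat\pi)$ and from $(z',\hat M,\pi)$ differ by $o_p(\sqrt N)$, and $\hat\gamma_k\to_p\gamma_k$.

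By (A.4) and $s'<0$, the map $\Psi\circ s$ is continuous, nondecreasing, positive and bounded. Hence $\gamma_k$ increases to its smallest fixed point.

*(ii)* Jensen's inequality gives $\gamma_1=\Psi(\sigma^2)>\gamma^{\mathrm o}$, as in Proposition 3(ii).

*(iii)* If $\mathcal P(\gamma_k,\alpha)=0$, take the empty region. Otherwise the optimal region is a sublevel set of a nonconstant analytic function, so it has positive probability and a null boundary. Part (i) gives the limits of the FDP and the power. If (3.2) has one root, that root is $\gamma^*$, and continuity of $\mathcal P$ completes the proof. ∎
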